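\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\RC}{\mathrm{RC}}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\title{A short proof of the exact probability of solvency for sums of
normally distributed subrisks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the value-at-risk based capital for a sum of independent normal
subrisks whose means and variances are estimated from data. Fr\"ohlich and
Weng showed that a random rescaling of the simulated subrisks makes the
probability of solvency equal to the prescribed confidence level. We give a
shorter proof of their theorem, for any number of subrisks, any sample sizes
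and every level. One variance calculation shows that the capital is the
estimated mean plus a constant multiple of the estimated standard error of
prediction. A second one gives the probability of solvency. The argument
also covers correlated subrisks observed over a common period, provided the
simulation reproduces the dependence between the variance estimates.
\end{abstract}

\section{Introduction}

An undertaking exposed to subrisks $\bs X_1,\ldots,\bs X_m$ has to hold
capital against the total loss $\bs X_{sum}=\sum\bs X_j$. When the parameters
of the subrisks are estimated, this capital is a function of the historical
sample. Whether it suffices then depends on two random outcomes, the sample
and the future loss.

\begin{definition}\label{def:informal}
The \textbf{probability of solvency} is the probability that the capital
covers the loss, computed under the joint distribution of the sample and the
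loss.
\end{definition}

A risk capital model should make this probability equal to the prescribed
confidence level. For this requirement and related ones see e.g.\
\cite{BT,FW15,GT,PS}.

Fr\"ohlich and Weng \cite{FW17} observed in simulations that adding up models
which meet the requirement for the single subrisks can give a model which
misses it for the sum. For independent normal subrisks they introduced a
stochastic correction factor. Their main result (\cite{FW17}, Theorem 4.1)
says that the corrected model attains the level exactly. Their proof, the only
one known to us, evaluates the data-dependent distribution function of the
model at the true loss and transforms the result until it is seen to be
uniformly distributed. An analogous theorem for the reserve risk is
\cite{FW16}, Theorem 4.3.

This note contains the following:
\begin{itemize}
\item We prove the theorem in a few lines by writing down the capital
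explicitly (see Section \ref{sec:main}). Random distribution functions and
the probability integral transform are not needed.
\item As complements, which the proof does not use, we verify without
simulation that the uncorrected sum can miss the level (see Section
\ref{sec:sum}), and we examine the extension to correlated subrisks (see
Remark \ref{rem:corr}).
\end{itemize}

The device behind the proof is classical. Dividing a prediction error by its
estimated standard deviation is the basic instance of the pivotal method of
prediction (cf.\ \cite{Cox,Fisher,LF} and the survey \cite{TNM}).
Fr\"ohlich and Weng themselves argue in this way for a single normal risk with
known mean (\cite{FW16}, Example 3.2), and our proof follows that pattern. For
several subrisks Student's distribution is replaced by the distribution
familiar from the Behrens--Fisher problem (cf.\ \cite{MB,Welch}). The link
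between that problem and the prediction of a sum appears in \cite{DR}. Our
contribution is to apply this direct argument to the corrected model.

\section{Preliminaries}\label{sec:prelim}

This section sets out the model of \cite{FW17}, so that the note can be read
on its own.

\begin{notation}
As in \cite{FW17}, bold letters denote random variables and ordinary letters
denote constants or realizations. The sign $\sim$ means equality in
distribution, and $\Phi$ is the standard normal distribution function. We
write $F_{\bs Y}$ for the distribution function of $\bs Y$ and
$F_{\bs Y}^{-1}(\alpha)$ for its $\alpha$-quantile. Sums without limits run
over $j=1,\ldots,m$.
\end{notation}

A risk capital model for a loss $\bs X$ assigns a modelled risk $\bs Y(D)$ to
each realization $D$ of the historical data $\bs D$. The capital is
$\RC(\alpha;D):=F_{\bs Y(D)}^{-1}(\alpha)$. The requirement following
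Definition \ref{def:informal} now takes this form (cf.\ \cite{FW15,GT}):

\begin{definition}
The model is \textbf{appropriate} for $\bs X$ if
$P(\bs X\le\RC(\alpha;\bs D))=\alpha$ for every $0<\alpha<1$.
\end{definition}

Let $\bs X_j=\mu_j+\sigma_j\bs Z_j$, $1\le j\le m$, with $\sigma_j>0$ and
independent $\bs Z_j\sim N(0;1)$. For each $j$ the data contain an i.i.d.\
sample of size $n(j)\ge2$ from $N(\mu_j;\sigma_j^2)$. The samples are
independent of each other and of $(\bs X_1,\ldots,\bs X_m)$. By the textbook
theorem on normal samples (see \cite{HC}), the sample means and the unbiased
sample variances satisfy
\begin{equation}\label{eq:est}
\hat{\bs\mu}_j=\mu_j+\frac{\sigma_j}{\sqrt{n(j)}}\,\bs\zeta_j,
\qquad
\hat{\bs\sigma}_j^2=\sigma_j^2\bs M_j,
\end{equation}
where $\bs\zeta_j\sim N(0;1)$, $\bs M_j\sim\chi^2(n(j)-1)/(n(j)-1)$, and the
$3m$ variables $\bs Z_j,\bs\zeta_j,\bs M_j$ are independent. We discard the
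null set of data on which some $\hat\sigma_j$ vanishes.

The inversion method of \cite{FW15} takes an independent copy
$(\bs Z_j',\bs\zeta_j',\bs M_j')_{j}$ of these $3m$ variables. For fixed data
it defines the simulated parameters and the modelled subrisks by
\begin{equation}\label{eq:inv}
\bs\sigma_j^{sim}=\frac{\hat\sigma_j}{\sqrt{\bs M_j'}},\qquad
\bs\mu_j^{sim}=\hat\mu_j-\frac{\bs\sigma_j^{sim}}{\sqrt{n(j)}}\,\bs\zeta_j',
\qquad
\bs Y_j=\bs\mu_j^{sim}+\bs\sigma_j^{sim}\bs Z_j'.
\end{equation}
With $c_j=1+1/n(j)$ we abbreviate
\[
\hat\mu=\sum\hat\mu_j,\qquad
s^2=\sum c_j\sigma_j^2,\qquad
\hat s^2=\sum c_j\hat\sigma_j^2,
\]
where $s,\hat s>0$. The weights used in \cite{FW17} are
$\lambda_j=c_j\sigma_j^2/s^2$ and
$\hat\lambda_j=c_j\hat\sigma_j^2/\hat s^2$.

\begin{example}\label{ex:single}
The variables $(\bs Y_j-\hat\mu_j)/(\sqrt{c_j}\,\hat\sigma_j)$ and
$(\bs X_j-\hat{\bs\mu}_j)/(\sqrt{c_j}\,\hat{\bs\sigma}_j)$ both have Student's
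distribution with $n(j)-1$ degrees of freedom. Hence $\bs Y_j$ is appropriate
for $\bs X_j$ (cf.\ \cite{FW15}), and its quantiles are the usual normal
prediction bounds.
\end{example}

\section{Single subrisks versus their uncorrected sum}\label{sec:sum}

To see why a correction is introduced, take $m\ge2$, $n(j)=2$ for all $j$, and
$\alpha>1/2$. Samples of size two are also Bartlett's classical example
\cite{Bartlett} in the Behrens--Fisher problem.

By Example \ref{ex:single} the $\bs Y_j$ are independent Cauchy variables, so
their scale parameters add. The $\alpha$-quantile of $\sum\bs Y_j$ is therefore
$\hat\mu+\kappa\sum\sqrt{c_j}\,\hat\sigma_j$, where $\kappa>0$ is the standard
Cauchy $\alpha$-quantile. By \eqref{eq:est} we may write
$\sqrt{c_j}\,\hat{\bs\sigma}_j=s\sqrt{\lambda_j}\,|\bs U_j|$ with i.i.d.\
$\bs U_j\sim N(0;1)$ which are independent of
$\bs X_{sum}-\hat{\bs\mu}\sim N(0;s^2)$. The probability of solvency is thus
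\[
E\,\Phi\Bigl(\kappa\sum\sqrt{\lambda_j}\,|\bs U_j|\Bigr)
>E\,\Phi\Bigl(\kappa\,\Bigl|\sum\sqrt{\lambda_j}\,\bs U_j\Bigr|\Bigr)
=\alpha .
\]
The inequality is strict because the signs of the $\bs U_j$ differ with
positive probability. The equality holds because
$\sum\sqrt{\lambda_j}\,\bs U_j\sim N(0;1)$, and a standard normal variable
divided by the modulus of an independent one is standard Cauchy.

So $\sum\bs Y_j$ is not appropriate for $\bs X_{sum}$. For the related fact
that Behrens--Fisher intervals are conservative for all sample sizes see
\cite{Taraldsen}.

\section{The corrected model for normally distributed subrisks}
\label{sec:main}

We return to arbitrary $m\ge1$ and $n(j)\ge2$. The stochastic correction
factor of \cite{FW17} is
\begin{equation}\label{eq:a}
\bs a_{sim}:=\Bigl(\sum\frac{\hat\lambda_j}{\bs M_j'}\Bigr)^{-1/2}
\Bigl(\sum\lambda_j\bs M_j'\Bigr)^{-1/2}.
\end{equation}

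\begin{theorem}[\cite{FW17}, Theorem 4.1]\label{thm:main}
For fixed data $D$ let $\RC(\alpha;D)$ be the $\alpha$-quantile of
\[
\bs Y_{sum}^{mod}:=(1-\bs a_{sim})\,\hat\mu+\bs a_{sim}\sum\bs Y_j .
\]
Then $P(\bs X_{sum}\le\RC(\alpha;\bs D))=\alpha$ for every $0<\alpha<1$.
\end{theorem}

\begin{proof}
Put $\bs W=\sum\lambda_j\bs M_j$ and $\bs W'=\sum\lambda_j\bs M_j'$. Let
$\bs T=\bs Z/\sqrt{\bs W}$ with $\bs Z\sim N(0;1)$ independent of $\bs W$, and
let $q$ be its $\alpha$-quantile. Since $\bs T$ has no atoms,
$P(\bs T\le q)=\alpha$.

Fix the data. Given $\bs M_1',\ldots,\bs M_m'$, the factors $\bs a_{sim}$ and
$\bs\sigma_j^{sim}$ are constants, so
\[
\bs Y_{sum}^{mod}-\hat\mu
=\bs a_{sim}\sum\bs\sigma_j^{sim}
\Bigl(\bs Z_j'-\frac{\bs\zeta_j'}{\sqrt{n(j)}}\Bigr)
\]
is conditionally normal with mean $0$ and variance
$\bs a_{sim}^2\,\hat s^2\sum\hat\lambda_j/\bs M_j'=\hat s^2/\bs W'$.
As $\bs W'\sim\bs W$, we get $\bs Y_{sum}^{mod}\sim\hat\mu+\hat s\,\bs T$, and
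hence
\begin{equation}\label{eq:rc}
\RC(\alpha;D)=\hat\mu+q\,\hat s .
\end{equation}

Now let the data be random. By \eqref{eq:est},
\[
\bs X_{sum}-\hat{\bs\mu}
=\sum\sigma_j\Bigl(\bs Z_j-\frac{\bs\zeta_j}{\sqrt{n(j)}}\Bigr)
\sim N(0;s^2)
\]
is independent of $\hat{\bs s}=s\sqrt{\bs W}$. Thus
$(\bs X_{sum}-\hat{\bs\mu})/\hat{\bs s}\sim\bs T$, and
\[
P(\bs X_{sum}\le\hat{\bs\mu}+q\,\hat{\bs s})=P(\bs T\le q)=\alpha .\qedhere
\]
\end{proof}

\begin{rem}
The cancellation in the conditional variance is the purpose of \eqref{eq:a},
and it is also the first step in \cite{FW17}. That proof goes on to express
the modelled risk through the true parameters and the estimation errors, to
form $F_{\bs Y_{sum}^{mod}(\bs D)}(\bs X_{sum})$, to move the random terms from
the distribution function into its argument, and to translate uniformity back
into a statement about quantiles. The distribution of $\bs T$ emerges at the
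end of those transformations. Formula \eqref{eq:rc} makes all four steps
unnecessary, because the number $q$ does not depend on the data.
\end{rem}

\begin{rem}
\begin{enumerate}
\item The proof does not use the $\chi^2$-distribution. In particular, it
applies unchanged to the maximum likelihood estimates, for which
$\bs M_j\sim\bs M_j'\sim\chi^2(n(j)-1)/n(j)$.
\item As pointed out in \cite{FW17}, the factor $\bs a_{sim}$ contains the
unknown weights $\lambda_j$, which in practice are replaced by
$\hat\lambda_j$. Write $q=q_\alpha(\lambda_1,\ldots,\lambda_m)$. The derivation
of \eqref{eq:rc} shows that the capital then becomes
$\hat\mu+q_\alpha(\hat\lambda_1,\ldots,\hat\lambda_m)\,\hat s$. This multiplier
depends on the data, and exactness of that version is claimed neither in
\cite{FW17} nor here.
\end{enumerate}
\end{rem}

\begin{rem}\label{rem:corr}
An extension to known correlations is described without proof in \cite{FW17},
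Remark 4.4. Suppose that $(\bs X_1,\ldots,\bs X_m)$ is multivariate normal with
positive definite correlation matrix $(\rho_{ij})$, and that the data are
$n\ge2$ further independent copies of this vector. We make no claim for
correlated samples of different lengths.
\begin{enumerate}
\item The sample mean vector is independent of the sample covariance matrix.
So the vectors $(\bs Z_j)_j$, $(\bs\zeta_j)_j$ and $(\bs M_j)_j$ are
independent, and the first two are centred normal with covariances
$\rho_{ij}$. Let the primed variables be an independent copy of this whole
triple, whose distribution depends only on $n$ and $(\rho_{ij})$. Set
$Q(u)=(1+1/n)\sum_{i,j}\rho_{ij}u_iu_j$ and
\[
s^2=Q\bigl((\sigma_j)_j\bigr),\quad
\hat s^2=Q\bigl((\hat\sigma_j)_j\bigr),\quad
\bs W=Q\bigl((\sigma_j\sqrt{\bs M_j})_j\bigr)/s^2,
\]
and define $\bs W'$ likewise from the $\bs M_j'$. The generalized factor of
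\cite{FW17} is the positive solution of
\[
\bs a_{sim}^2\,Q\bigl((\bs\sigma_j^{sim})_j\bigr)=\hat s^2/\bs W'.
\]
The left side is the conditional variance of $\bs Y_{sum}^{mod}$. The rest of
the proof is unchanged, so Theorem \ref{thm:main} holds for this model.

\item As we read it, Remark 4.4 of \cite{FW17} keeps the $\bs M_j'$
independent. With that choice the extension can fail. Our proof then gives the
probability of solvency $F_{\bs T}(F_{\bs T'}^{-1}(\alpha))$, where $\bs T'$ is
formed from $\bs W'$ as $\bs T$ is from $\bs W$. Appropriateness thus requires
$\bs T\sim\bs T'$. Since $E\,e^{iu\bs T}=E\,e^{-u^2/(2\bs W)}$, uniqueness of
Laplace transforms then forces $\bs W\sim\bs W'$.

Take $m=n=2$, $\sigma_1=\sigma_2$ and $2/\pi<\rho=\rho_{12}<1$. Then
\[
\bs W=\frac{\bs M_1+\bs M_2+2\rho\sqrt{\bs M_1\bs M_2}}{2+2\rho},
\]
and $\bs M_j=\bs U_j^2$ for standard normal $\bs U_1,\bs U_2$ with correlation
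$\rho$. From
\[
E\sqrt{\bs M_1\bs M_2}=E|\bs U_1\bs U_2|\ge\rho>\frac2\pi
=E\sqrt{\bs M_1'\bs M_2'}
\]
we get $E\bs W>E\bs W'$, so this model is not appropriate.
\end{enumerate}
\end{rem}

\section{Conclusion}

The theorem of Fr\"ohlich and Weng holds for the same reason as Student's
prediction bound. After subtracting the estimated mean and dividing by the
estimated standard error of prediction, the corrected modelled risk and the
true loss have the same distribution. Two variance calculations establish
this and identify the capital as $\hat\mu+q\,\hat s$.

The unknown parameters enter this formula only through the multiplier $q$.
Bounding the effect of estimating $q$, and treating subrisks which are not
normal, are questions that this note does not address.

\end{document}
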